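# Beyond a Single Distribution: Optimal Off-policy Function Estimation under All Error-measuring Distributions at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A value function learned from off-policy data must be accurate where it is used, and that place is often unknown at training time. Huang and Jiang showed how to control the error under one distribution named in advance, given realizable function classes. We show that the distribution need not be named and that the classes need not be realizable. One pass of multiplicative weights produces a single estimate that satisfies an oracle inequality under *every* error-measuring distribution simultaneously, for arbitrary classes of value functions and nonnegative weight functions.

The bound has three terms: the value approximation error along trajectories started from the distribution, the weight approximation error, and the statistical error. The first is asymptotically optimal including its constant. The other two are optimal up to universal constants, including their dependence on the horizon. The lower bounds hold even for learners who are told the distribution. We also show that the advantage function is estimated with approximation factor arbitrarily close to one and with no horizon factor, as it would be from on-policy rollouts.

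## 1 Introduction

Off-policy function estimation asks for the value function $q^\pi$ of a target policy, given transitions collected by other means. In a large state space the estimate can only be accurate on average, so every guarantee refers to an error-measuring distribution $\nu$. The relevant $\nu$ depends on the downstream task. Conservative policy iteration needs accuracy under the current policy's occupancy [KL02]. Politex needs it under the occupancy of an unknown optimal policy [ABB+19]. A value function shared by several populations must be accurate for each of them.

Huang and Jiang [HJ22] made $\nu$ an input of the estimator and proved the following.

**Proposition 1** ([HJ22], informal). *Fix $\nu$. Suppose the value class $\mathcal Q$ contains $q^\pi$ and the weight class $\mathcal W$ contains the dual solution of a Lagrangian regularized under $\nu$. Then a minimax estimator built from $\nu$ satisfies $\|\widehat q-q^\pi\|_{2,\nu}=O(n^{-1/4})$.*

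Recent work obtains faster rates and oracle inequalities under one fixed occupancy measure [LK25, LSK26]. All of these methods commit to a distribution before training. The commitment matters most under misspecification, when different members of $\mathcal Q$ are accurate in different places. For example, take two absorbing states with values $0$ and $1$, and let $\mathcal Q$ consist of constants. Each state is fitted exactly by some candidate, but no candidate fits both. In general the regions overlap, and bootstrapping carries errors from one region to another.

This leaves two questions.

1. *Can one estimate, computed without knowing $\nu$, match under every $\nu$ the best guarantee available to a learner who is told $\nu$?*
2. *What is that best guarantee when the function classes are misspecified?*

We answer both. Normalize values to $[0,1]$ and fix a small $\kappa>0$. Let $\lambda$ lie between $\gamma^2(1+\kappa(1-\gamma))$ and $\gamma$. If $\mathcal W$ contains the $\lambda$-discounted occupancy ratio of $\nu$ and this ratio is bounded by $C$, our estimate satisfies

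$$
\|\widehat q-q^\pi\|_{2,\nu}^2\le(1+20\kappa)\min_{q\in\mathcal Q}\sum_{t\ge0}\lambda^t\,\mathbb E_\nu\big[(q-q^\pi)^2(s_t,a_t)\big]+O\!\left(\frac{C\log(|\mathcal Q||\mathcal W|/\delta)}{\kappa(1-\gamma)n}\right).
$$

The bound holds for all such $\nu$ at once, and the minimizing $q$ may change with $\nu$. The full result (Theorem 2) also allows $\mathcal W$ to be misspecified, and it competes with functions patched together from several candidates.

Conversely, no learner can beat the first term with $\lambda=\gamma^2$ and constant one. This holds for every underlying Markov chain and every sufficiently small profile of approximation errors (Theorem 5). The remaining terms are tight up to constants (Theorem 6).

## 2 Related Works

**Regularized marginalized importance sampling.** Our starting point is [HJ22]. Their estimator needs $\nu$, and they note that it does not apply directly when $\nu$ is inaccessible. Under misspecification, their error bound scales with the square root of an approximation error, whereas ours is linear in it. Their dual solution may be signed, while we use nonnegative weights, so neither setting contains the other.

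**Occupancy weighting.** Emphatic TD reweights updates by the occupancy of a user-chosen interest function [SMW16], and any occupancy discount above $\gamma^2$ gives a contraction [HTMM16]. Van der Laan and Kallus [LK25] use such weights in fitted Q-evaluation over convex classes, estimating the weights as in [LK26]. For the standard occupancy, their stated approximation factor is $(1-\sqrt\gamma)^{-1}$.

The closest work is [LSK26], which selects one candidate by testing weighted Bellman errors against differences of candidates. Our tests have the same form. These works already give root-$n$ type rates under a single occupancy. To our knowledge, the simultaneous guarantee, the sharp approximation term for arbitrary classes, and the optimal horizon dependence in this setting are new.

**Approximation factors.** On-policy linear TD has approximation factor $(1-\gamma^2)^{-1/2}$ [TV99]. Optimal factors for linear classes are studied in [MPW23, AJS23]. The role of Dirichlet forms in TD appears in [Oll18, LO21]. Our main lower bound hides information in state labels that never repeat, a device also used in [MPW23, FKSX22, JRSW24].

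**Specialists.** The estimator combines specialist experts [FSSW97], the product update of [CMS07], and the conservation argument of defensive forecasting [VTS05]. Specialists give multi-group guarantees in supervised learning [BL20, TH22], where losses are observed. Value errors are not observed, so a different analysis is needed. Online-learning analyses of linear TD go back to [SW96]. Our extra reweighting resembles the variance weighting used with linear classes [MWZG21], but it requires no variance estimate.

## 3 Preliminaries

Consider an MDP with finite but arbitrarily large state and action spaces, rewards in $[0,1]$, and discount $\gamma\in[0,1)$. Write $x=(s,a)\in\mathcal X$. A target policy $\pi$ induces a transition operator $P^\pi$ on $\mathcal X$. Let $\mathbb E_\nu$ and $\mathbb P_\nu$ refer to trajectories $x_0,r_0,x_1,\dots$ of $\pi$ with $x_0\sim\nu$. We use the normalized value function

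$$
q^\pi(x)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tr_t\,\Big|\,x_0=x\Big]\in[0,1].
$$

To convert to the unnormalized scale, multiply squared errors by $(1-\gamma)^{-2}$.

The data are $n$ i.i.d. tuples $(x_i,r_i,s_i')$, with $x_i$ drawn from an unknown distribution $d^D$ that need not have full support. The learner draws $a_i'\sim\pi(\cdot|s_i')$ and sets $x_i'=(s_i',a_i')$.

For a distribution $\nu$ and $\lambda\in[0,1)$, define the occupancy $d_\nu^\lambda(x)=(1-\lambda)\sum_t\lambda^t\,\mathbb P_\nu[x_t=x]$. It is the unique measure satisfying the flow identity

$$
\mathbb E_{d_\nu^\lambda}[\psi-\lambda P^\pi\psi]=(1-\lambda)\,\mathbb E_{x\sim\nu}[\psi(x)]\quad\text{for all }\psi:\mathcal X\to\mathbb R.\tag{1}
$$

We write $w_\nu^\lambda\in\mathcal W$ to mean that some member of $\mathcal W$, denoted $w_\nu^\lambda$, satisfies $d^Dw_\nu^\lambda=d_\nu^\lambda$. The usual occupancy $d^\pi$ and ratio $w^\pi$ arise when $\lambda=\gamma$ and $\nu$ draws an initial state followed by an action from $\pi$.

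**Function Approximation.** The classes $\mathcal Q$ and $\mathcal W$ are finite. Since realizability is not required, an infinite class can be replaced by a finite cover.

**Additional Notation.** We write $\|f\|_{2,\nu}^2=\mathbb E_{x\sim\nu}[f(x)^2]$. For nonnegative vectors $m$ and $d$, let $\mathrm H^2(m,d)=\sum_x(\sqrt{m(x)}-\sqrt{d(x)})^2$. Set $N=|\mathcal W||\mathcal Q|$ and $L=\log(N^2/\delta)$.

## 4 Value-function Estimation

### 4.1 Estimator

We treat each pair $(w,q)\in\mathcal W\times\mathcal Q$ as a specialist that predicts $q(x)$ with confidence proportional to $w(x)$. Each specialist bets that the next TD error will point from the current estimate toward its own prediction. The estimate is chosen so that the bets cancel.

Fix $\kappa\in(0,1/20]$ and set

$$
\eta=\frac\kappa{36},\qquad\phi(v)=1+\kappa v(1-v),\qquad\omega_{w,q}(x)=\frac{w(x)}{\|w\|_\infty\,\phi(q(x))}.
$$

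Start with capitals $K_0(w,q)=1$. For $i=1,\dots,n$, define

$$
\begin{aligned}
\widehat q_i(x)&=\frac{\sum_{w,q}K_{i-1}(w,q)\,\omega_{w,q}(x)\,q(x)}{\sum_{w,q}K_{i-1}(w,q)\,\omega_{w,q}(x)},\\
g_i(w,q)&=\omega_{w,q}(x_i)\,\big(q(x_i)-\widehat q_i(x_i)\big)\,\big((1-\gamma)r_i+\gamma\widehat q_i(x_i')-\widehat q_i(x_i)\big),\\
K_i(w,q)&=K_{i-1}(w,q)\,\big(1+\eta\,g_i(w,q)\big).
\end{aligned}\tag{2}
$$

Where the denominator vanishes, set $\widehat q_i(x)=1/2$. The output is $\widehat q=\frac1n\sum_{i=1}^n\widehat q_i$. Training takes $O(nN)$ operations and solves no optimization problem. It uses neither $\nu$ nor $\lambda$.

**Intuition for the guarantee.** Ignore $\phi$ and sampling error. Total capital is conserved, so no specialist can keep winning. If $d^Dw=d_\nu^\lambda=:d$, the expected gain of $(w,q)$ must therefore be nonpositive. With $e=\widehat q-q^\pi$ and $b=q-q^\pi$, this reads $\mathbb E_d[(b-e)(\gamma P^\pi e-e)]\le0$. Pointwise,

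$$
2(b-e)(\gamma P^\pi e-e)=e^2-(\gamma P^\pi e)^2-b^2+(b+\gamma P^\pi e-e)^2.
$$

Hence $\|e\|_{2,d}^2-\gamma^2\|P^\pi e\|_{2,d}^2\le\|b\|_{2,d}^2$. For $\lambda\ge\gamma^2$, identity (1) shows that the left side is at least

$$
\mathcal E_\nu^\lambda(e):=(1-\lambda)\|e\|_{2,\nu}^2+\lambda\,\mathbb E_{x\sim d_\nu^\lambda}\big[\operatorname{Var}(e(x')\mid x)\big],\tag{3}
$$

where $x'$ is the next state-action pair under $\pi$. The learner never has to work out which $w$ belongs to which $\nu$.

The factor $\phi$ matters in finite samples. Its curvature creates an extra positive term that cancels the noise of the bets, and this gives the optimal horizon dependence.

### 4.2 Finite-sample Guarantees

Our only assumption concerns the ranges of the functions.

**Assumption 1** (Ranges). Every $q\in\mathcal Q$ takes values in $[0,1]$. Every $w\in\mathcal W$ is nonnegative and not identically zero.

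A *patchwork* is a map $\alpha:\mathcal W\times\mathcal Q\to[0,\infty)$. Its total weight and its size are

$$
w_\alpha=\sum_{w,q}\alpha(w,q)\,w,\qquad C_\alpha=\sum_{w,q}\alpha(w,q)\,\|w\|_\infty.
$$

The simplest patchwork puts unit mass on one pair. Let $\lambda_\kappa=\gamma^2(1+\kappa(1-\gamma))$, which lies in $[\gamma^2,\gamma]$. Proofs for this section are in Appendix A.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, the following holds simultaneously for all distributions $\nu$, all $\lambda\in[\lambda_\kappa,1)$, and all patchworks $\alpha$:*

$$
\mathcal E_\nu^\lambda(\widehat q-q^\pi)\le(1+20\kappa)\sum_{w,q}\alpha(w,q)\,\mathbb E_{d^D}\big[w\,(q-q^\pi)^2\big]+\frac{90}\kappa\left(\mathrm H^2(d^Dw_\alpha,d_\nu^\lambda)+\frac{C_\alpha L}n\right).
$$

Each candidate $q$ is charged only where its weight $w$ is positive, and only the *sum* of the weights has to resemble the occupancy ratio. The distribution $\nu$ may be chosen after seeing the data. Coverage enters through the last two terms: a poorly covered $\nu$ forces either a large $C_\alpha$ or a large Hellinger distance.

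### 4.3 On Approximation Factors and the Horizon

Taking a single pair gives the bound announced in the introduction.

**Corollary 3.** *On the event of Theorem 2, for every $\nu$ and $\lambda\in[\lambda_\kappa,1)$ with $w_\nu^\lambda\in\mathcal W$,*

$$
\|\widehat q-q^\pi\|_{2,\nu}^2\le(1+20\kappa)\min_{q\in\mathcal Q}\sum_{t\ge0}\lambda^t\,\mathbb E_\nu\big[(q-q^\pi)^2(x_t)\big]+\frac{90\,\|w_\nu^\lambda\|_\infty L}{\kappa(1-\lambda)n}.
$$

If $\nu$ is stationary, then $d_\nu^\lambda=\nu$ for every $\lambda$. Choosing $\lambda=\lambda_\kappa$ gives the squared approximation factor $(1+O(\kappa))/(1-\gamma^2)$. The classical factor for linear TD thus holds for arbitrary classes, with a fast remainder.

The variance term in (3) has a further consequence. Let $A^\pi(s,a)=q^\pi(s,a)-\mathbb E_{a'\sim\pi(\cdot|s)}[q^\pi(s,a')]$, and define $\widehat A$ from $\widehat q$ in the same way.

**Corollary 4.** *On the event of Theorem 2, for every initial state distribution whose ratio $w^\pi$ lies in $\mathcal W$,*

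$$
\max\Big\{\|\widehat A-A^\pi\|_{2,d^\pi}^2,\ (1-\kappa)(1-\gamma)\|\widehat q-q^\pi\|_{2,d^\pi}^2\Big\}\le(1+20\kappa)\min_{q\in\mathcal Q}\|q-q^\pi\|_{2,d^\pi}^2+\frac{90\,\|w^\pi\|_\infty L}{\kappa n}.
$$

For values, the approximation factor is essentially $(1-\gamma)^{-1/2}$. For advantages, which are what policy improvement uses, the horizon disappears from both terms. The bound has the form one gets by regressing $n/\|w^\pi\|_\infty$ complete on-policy rollouts onto $\mathcal Q$, although the estimator sees only off-policy transitions.

**Remark 1** (Tabular case). Let $d^D$ be uniform, let $\mathcal W$ consist of the point indicators, and let $\mathcal Q$ consist of the constants $0,\frac1n,\dots,1$. Pair the indicator of $x$ with the constant nearest to $q^\pi(x)$, and give this pair mass $|\mathcal X|\,d_\nu^\gamma(x)$. Then $C_\alpha=|\mathcal X|$ and the Hellinger term is zero. Taking $\kappa=1/20$ and letting $\nu$ range over point masses gives

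$$
\|\widehat q-q^\pi\|_\infty^2=O\!\left(\frac{|\mathcal X|\log(n|\mathcal X|/\delta)}{(1-\gamma)n}\right).
$$

On the unnormalized scale this is the known minimax $(1-\gamma)^{-3}$ rate, up to the logarithm [AMK13, PW21].

## 5 Lower Bounds

We now show that each term of Theorem 2 is necessary. Throughout this section, the estimator may depend on $\nu$, on $d^D$, and on the family of possible MDPs, and it may output any function. Proofs are in Appendix B.

The first result starts from an arbitrary Markov chain and an arbitrary profile of approximation errors. It refines the states without changing any occupancy ratio.

**Theorem 5** (Value approximation). *Let $P_0$ be a Markov kernel on a finite set $\mathcal C$, let $\mu^D$ be a distribution on $\mathcal C$, and let $\epsilon:\mathcal C\to[0,(1-\gamma)/2]$. Fix $n$ and $\rho>0$. There exist a finite family of single-action MDPs on a common space $\mathcal X$, a map $\Gamma:\mathcal X\to\mathcal C$, a distribution on each fiber of $\Gamma$, and a class $\mathcal Q$ of at most two functions with the following properties. Write $\bar\mu$ for the law obtained by drawing $c\sim\mu$ and then a point of its fiber.*

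1. *In every MDP of the family, one transition takes $\bar\mu$ to $\overline{\mu P_0}$, for every $\mu$.*
2. *In every MDP of the family, some $q\in\mathcal Q$ satisfies $|q-q^\pi|=\epsilon\circ\Gamma$ everywhere.*
3. *For every $\nu$ on $\mathcal C$ and every estimator using $n$ samples with $d^D=\overline{\mu^D}$, some MDP of the family has*

$$
\mathbb E\|\widehat q-q^\pi\|_{2,\bar\nu}^2\ge\sum_{t\ge0}\gamma^{2t}\,\|\epsilon\|_{2,\nu P_0^t}^2-\rho.
$$

This matches Theorem 2 in the limit. Suppose $\mu^D>0$, and let $\mathcal W$ consist of the indicators of the fibers. By property 1, each ratio $w_{\bar\nu}^\lambda$ is a nonnegative combination of these indicators, with $C_\alpha\le1/\min_c\mu^D(c)$. For $n\ge400$, take $\kappa=n^{-1/2}$, $\lambda=\lambda_\kappa$ and $\delta=1/n$. Theorem 2 then bounds the risk by

$$
\sum_{t\ge0}\gamma^{2t}\|\epsilon\|_{2,\nu P_0^t}^2+o(1),
$$

uniformly over $\nu$ and over all families with properties 1 and 2. This sum is therefore the exact limiting minimax risk, and one estimator attains it for all $\nu$.

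The factor $(1-\gamma)^{-1}$ for values in Corollary 4 is also sharp. To see this, take a deterministic path, support $\epsilon$ on the state visited only at time $m$, and let $\nu$ be the occupancy from the start of the path. The sum then equals $\|\epsilon\|_{2,\nu}^2\sum_{t\le m}\gamma^t$.

**Theorem 6** (Sampling and weight approximation). *Let $\gamma\ge1/2$ and $n\ge1$. In each part below there are $\nu$, $d^D$, classes $\mathcal Q$ and $\mathcal W$, and a family of MDPs, all with $q^\pi\in\mathcal Q$, on which every estimator has the stated worst-case risk $\mathbb E\|\widehat q-q^\pi\|_{2,\nu}^2$.*

*(a) For any $C\ge2$ and integer $k\ge1$, we can have $|\mathcal Q|,|\mathcal W|\le2^k$, $w_\nu^\gamma\in\mathcal W$ and $\|w_\nu^\gamma\|_\infty\le C$, with risk at least*

$$
\frac2{81}\min\Big\{\frac14,\ \frac{Ck}{64(1-\gamma)n}\Big\}.
$$

*(b) For any $h>0$, we can have $|\mathcal Q|,|\mathcal W|\le2$, weights bounded by $2$, and $\min_{w\in\mathcal W}\mathrm H^2(d^Dw,d_\nu^\gamma)\le h^2$, with risk at least $\frac14\min\{1,h^2/(1-\gamma)\}$.*

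With $\kappa=1/20$ and $\lambda=\gamma$, Theorem 2 matches both bounds up to universal constants.

## 6 Discussion and Conclusion

In the minimax sense, telling the learner the error-measuring distribution brings no benefit in our setting. A single estimate attains the optimal guarantee under every distribution whose occupancy the weight class can approximate. The unavoidable cost of value misspecification is the $\gamma^2$-discounted sum of squared approximation errors along the target policy's trajectories.

Several limitations remain. The estimator enumerates $\mathcal W\times\mathcal Q$, and we do not give an oracle-efficient version. We do not treat weight-function estimation, or the signed duals through which [HJ22] use side information to relax coverage. Finally, Theorem 5 concerns independent transitions, and it does not apply to learners with complete on-policy rollouts.

## A Proofs for Section 4

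### A.1 Proof of Theorem 2

On $[0,1]$, the function $\phi$ is $\kappa$-Lipschitz and takes values in $[1,1+\kappa/4]$.

Fix $f:\mathcal X\to[0,1]$ and $x\in\mathcal X$. Let $\mathbb E_x$ denote expectation over $(r,x')$ given $x$. Define

$$
v=q^\pi(x),\qquad e=f(x)-v,\qquad z=e/\phi(v),\qquad e'=f(x')-q^\pi(x'),
$$

$$
y=(1-\gamma)r+\gamma q^\pi(x'),\qquad\xi=y-v,\qquad\Delta=\gamma e'-e.
$$

Then $y\in[0,1]$ and $|z|\le1$, and the Bellman equation gives $\mathbb E_x\xi=0$. The TD error of $f$ is $\xi+\Delta\in[-1,1]$. Its first two moments are

$$
B=\mathbb E_x\Delta\in[-1,1],\qquad S=\mathbb E_x(\xi+\Delta)^2\le1.
$$

For $q\in\mathcal Q$, put $u=(q(x)-f(x))/\phi(q(x))$ and define

$$
G_{f,q}(x)=uB-2\eta u^2S,\qquad F_f(x)=-2zB-\big(1-\tfrac72\kappa\big)B^2-8\eta z^2S.
$$

The proof uses three lemmas, established in Section A.2. The first shows that the algorithm controls $G$. The second bounds $F$ in terms of $G$, and the third bounds the error in terms of $F$.

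**Lemma 7.** *With probability at least $1-\delta$, for all $(w,q)\in\mathcal W\times\mathcal Q$,*

$$
\frac1n\sum_{i=1}^n\mathbb E_{d^D}\big[w\,G_{\widehat q_i,q}\big]\le\frac{\|w\|_\infty L}{\eta n}.
$$

**Lemma 8.** *For all $f:\mathcal X\to[0,1]$ and $q\in\mathcal Q$, we have $F_f\le2G_{f,q}+(q-q^\pi)^2/(1-6\kappa)$ pointwise.*

**Lemma 9.** *For all $f:\mathcal X\to[0,1]$, we have $|F_f|\le4$. Moreover, for all $\nu$ and all $\lambda\in[\lambda_\kappa,1)$,*

$$
\mathbb E_{d_\nu^\lambda}\big[F_f-\eta F_f^2\big]\ge(1-4\kappa)\,\mathcal E_\nu^\lambda(f-q^\pi).
$$

Work on the event of Lemma 7, which does not depend on $\nu$, $\lambda$ or $\alpha$. Let $d=d_\nu^\lambda$, $m=d^Dw_\alpha$ and $h=\sqrt m-\sqrt d$. Since $m-d=2\sqrt d\,h+h^2$ and $|F_f|\le4$, we have pointwise

$$
(d-m)F_f\le\eta\,dF_f^2+(4+1/\eta)\,h^2.
$$

Sum over $x$ and apply Lemma 9 to get

$$
(1-4\kappa)\,\mathcal E_\nu^\lambda(f-q^\pi)\le\sum_{w,q}\alpha(w,q)\,\mathbb E_{d^D}[wF_f]+(4+1/\eta)\,\mathrm H^2(m,d).
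$$

In each summand, apply Lemma 8 with that summand's $q$. Then set $f=\widehat q_i$, average over $i$, and apply Lemma 7. Since $\mathcal E_\nu^\lambda$ is convex,

$$
(1-4\kappa)\,\mathcal E_\nu^\lambda(\widehat q-q^\pi)\le\frac1{1-6\kappa}\sum_{w,q}\alpha(w,q)\,\mathbb E_{d^D}\big[w(q-q^\pi)^2\big]+\frac{2C_\alpha L}{\eta n}+(4+1/\eta)\,\mathrm H^2(m,d).
$$

For $\kappa\le1/20$ we have

$$
\frac1{(1-4\kappa)(1-6\kappa)}\le\frac1{1-10\kappa}\le1+20\kappa,\qquad\frac{4+1/\eta}{1-4\kappa}\le\frac{2/\eta}{1-4\kappa}\le\frac{90}\kappa.
$$

Dividing by $1-4\kappa$ proves the theorem. $\square$

### A.2 Proofs of the Helper Lemmas

*Proof of Lemma 7.* By induction, all capitals are positive, each $\widehat q_i$ takes values in $[0,1]$, and $|g_i|\le1$. The definition of $\widehat q_i(x_i)$ in (2) gives

$$
\sum_{w,q}K_{i-1}(w,q)\,g_i(w,q)=0.
$$

This also holds when the denominator in (2) vanishes, because every $g_i(w,q)$ is then zero. Total capital therefore stays equal to $N$, so $K_n(w,q)\le N$.

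Fix $(w,q)$, and let $\mathbb E_i$ denote expectation given the first $i-1$ transitions. For $|t|\le1/2$ we have $1/(1+t)\le1-t+2t^2$. Hence

$$
\mathbb E_i\Big[\frac1{1+\eta g_i}\Big]\le\exp\big(-\eta\,\mathbb E_i[g_i-2\eta g_i^2]\big).
$$

It follows that $K_n^{-1}\exp\big(\eta\sum_i\mathbb E_i[g_i-2\eta g_i^2]\big)$ has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $N/\delta$ for every pair. Together with $K_n\le N$, this gives

$$
\sum_{i=1}^n\mathbb E_i[g_i-2\eta g_i^2]\le L/\eta.
$$

Let $\bar w=w/\|w\|_\infty$, so that $\bar w^2\le\bar w$. The function $\widehat q_i$ depends only on the first $i-1$ transitions. Taking $f=\widehat q_i$ in the definitions of $u$, $B$ and $S$, we obtain

$$
\mathbb E_i[g_i-2\eta g_i^2]=\mathbb E_{d^D}\big[\bar wuB-2\eta\bar w^2u^2S\big]\ge\mathbb E_{d^D}\big[\bar w\,G_{\widehat q_i,q}\big].
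$$

Sum over $i$ and multiply by $\|w\|_\infty/n$. $\square$

*Proof of Lemma 8.* Let $\beta=u+z$. Then

$$
\beta=\frac{q(x)-v}{\phi(v)}+\big(q(x)-f(x)\big)\Big(\frac1{\phi(q(x))}-\frac1{\phi(v)}\Big),
$$

so $|\beta|\le(1+\kappa)|q(x)-v|$. We use the two inequalities

$$
2\beta B\ge-\frac{\beta^2}{1-\frac72\kappa}-\big(1-\tfrac72\kappa\big)B^2,\qquad u^2S\le2\beta^2+2z^2S.
$$

Substituting them into $2G_{f,q}=-2zB+2\beta B-4\eta u^2S$ gives

$$
2G_{f,q}\ge F_f-\Big(\frac1{1-\frac72\kappa}+8\eta\Big)\beta^2.
$$

Since $8\eta=\frac29\kappa$, the claim follows from

$$
(1+\kappa)^2\Big(\frac1{1-\frac72\kappa}+\tfrac29\kappa\Big)\le\frac1{(1-\kappa)^2(1-\frac72\kappa)(1-\frac29\kappa)}\le\frac1{1-6\kappa}.\qquad\square
$$

*Proof of Lemma 9.* We have $|F_f|\le3|B|+8\eta z^2S\le4$. Since $z^2S\le1$, this also gives $F_f^2\le18B^2+128\eta^2z^2S$. Now use $18\eta=\kappa/2$, $128\eta^3\le\eta$, and $z^2S\le2z^2\,\mathbb E_x\xi^2+2\,\mathbb E_x\Delta^2$ to obtain

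$$
F_f-\eta F_f^2\ge-2zB-(1-3\kappa)B^2-\tfrac\kappa2z^2\,\mathbb E_x\xi^2-\tfrac\kappa2\,\mathbb E_x\Delta^2.\tag{4}
$$

We next bound $-2zB$ from below. Because $e=z\phi(v)$, expanding the square verifies the identity

$$
\frac{(\gamma e')^2}{\phi(y)}-\frac{e^2}{\phi(v)}=2z\Delta+z^2\big(\phi(v)-\phi(y)\big)+\frac{\big(\gamma e'-z\phi(y)\big)^2}{\phi(y)}.\tag{5}
$$

Here $\phi(v)-\phi(y)=\kappa\big((2v-1)\xi+\xi^2\big)$, which has conditional mean $\kappa\,\mathbb E_x\xi^2$. For the last term of (5), note that $\gamma e'-z\phi(y)=\Delta+z(\phi(v)-\phi(y))$ and $|\phi(v)-\phi(y)|\le\kappa|\xi|$. Therefore

$$
\big(\gamma e'-z\phi(y)\big)^2\ge\Delta^2-2\kappa|\Delta||z\xi|\ge(1-2\kappa)\Delta^2-\tfrac\kappa2z^2\xi^2.
$$

Since $1/\phi(y)\ge1-\kappa/4$, the last term of (5) is at least $(1-\frac94\kappa)\Delta^2-\frac\kappa2z^2\xi^2$.

Define $\psi=(f-q^\pi)^2/\phi(q^\pi)$. We have $|y-q^\pi(x')|\le1-\gamma$, so $\phi(q^\pi(x'))/\phi(y)\le1+\kappa(1-\gamma)$. It follows that $(\gamma e')^2/\phi(y)\le\lambda_\kappa\psi(x')$. Taking conditional expectations in (5) now yields

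$$
-2zB\ge(\psi-\lambda_\kappa P^\pi\psi)(x)+\tfrac\kappa2z^2\,\mathbb E_x\xi^2+\big(1-\tfrac94\kappa\big)\mathbb E_x\Delta^2.\tag{6}
$$

Insert (6) into (4). The terms involving $\xi$ cancel. Write $V(x)=\operatorname{Var}(e'\mid x)$, so that $\mathbb E_x\Delta^2-B^2=\gamma^2V(x)$. Then

$$
F_f-\eta F_f^2\ge(\psi-\lambda P^\pi\psi)+(\lambda-\lambda_\kappa)P^\pi\psi+(1-3\kappa)\gamma^2V.
$$

We have $P^\pi\psi\ge(1-\kappa/4)V$ and $\gamma^2\ge(1-\kappa)\lambda_\kappa$. The last two terms therefore sum to at least $(1-4\kappa)\lambda V$. Take expectations under $d_\nu^\lambda$, apply (1), and use $\psi\ge(1-\kappa/4)(f-q^\pi)^2$ to conclude. $\square$

### A.3 Proofs of Corollaries 3 and 4

For Corollary 3, put unit mass on the pair $(w_\nu^\lambda,q)$. The Hellinger term is zero. Drop the variance term in (3) and divide by $1-\lambda$.

For Corollary 4, put unit mass on $(w^\pi,q)$ and let $e=\widehat q-q^\pi$. Let $\nu$ be the initial state-action distribution, and let $d^+$ be the law of $x'$ when $x\sim d^\pi$. Then $d^\pi=(1-\gamma)\nu+\gamma d^+$, and both $\nu$ and $d^+$ draw actions from $\pi$.

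The function $\widehat A-A^\pi$ is $e$ centered at its conditional mean given the state. By the law of total variance,

$$
\|\widehat A-A^\pi\|_{2,d^\pi}^2\le(1-\gamma)\|e\|_{2,\nu}^2+\gamma\,\mathbb E_{d^\pi}\big[\operatorname{Var}(e(x')\mid x)\big]=\mathcal E_\nu^\gamma(e).
$$

Theorem 2 with $\lambda=\gamma$ gives the advantage bound.

For the value bound, set $\nu'=(d^\pi-\lambda_\kappa d^+)/(1-\lambda_\kappa)$. Since $\gamma d^+\le d^\pi$,

$$
(1-\lambda_\kappa)\nu'\ge(1-\gamma)(1-\kappa\gamma)\,d^\pi\ge(1-\gamma)(1-\kappa)\,d^\pi.
$$

Thus $\nu'$ is a probability distribution, and (1) shows that $d_{\nu'}^{\lambda_\kappa}=d^\pi$. Apply Theorem 2 with $(\nu',\lambda_\kappa)$. $\square$

## B Proofs for Section 5

### B.1 Proof of Theorem 5

**Construction.** Fix an integer $T\ge1$ and an even integer $M$. A state is

$$
x=(c_0,\dots,c_T;\ \sigma_1,\dots,\sigma_T;\ \ell)\in\mathcal C^{T+1}\times\{\pm1\}^T\times[M],
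$$

and $\Gamma(x)=c_0$. In the fiber over $c_0$, the path $c_1,\dots,c_T$ follows $P_0$, and the signs and the label $\ell$ are independent and uniform.

The MDPs are indexed by $\theta\in\{\pm1\}$ and a map $\chi:[M]\to\{\pm1\}$ that takes each value $M/2$ times. Write $\sigma_0=\chi(\ell)$. The reward is

$$
\frac12+\frac{\theta\sigma_0\,\epsilon(c_0)}{1-\gamma}\in[0,1].
$$

The next state is $(c_1,\dots,c_{T+1};\sigma_2,\dots,\sigma_{T+1};\ell')$. Here $c_{T+1}\sim P_0(\cdot|c_T)$, the sign $\sigma_{T+1}$ is uniform, and $\ell'$ is uniform on $\chi^{-1}(\sigma_1)$, all drawn independently.

**Properties 1 and 2.** Under $\bar\mu$, the sign $\sigma_1$ is uniform and independent of the other coordinates. Since $\chi$ is balanced, $\ell'$ is uniform and independent of the remaining coordinates of the next state. This proves property 1.

The reward at time $t$ carries the sign $\sigma_t$, which for $t>T$ is fresh and has mean zero. Hence

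$$
q^\pi(x)=\frac12+\theta\sum_{t=0}^T\gamma^t\sigma_t\,\epsilon(c_t).
$$

Let $\mathcal Q$ consist of the functions $\frac12\pm\sum_{t=1}^T\gamma^t\sigma_t\epsilon(c_t)$. They take values in $[0,1]$ and do not depend on $\chi$. The one with sign $\theta$ differs from $q^\pi$ by exactly $\epsilon(c_0)$ in absolute value. This proves property 2.

**Property 3.** We may assume that the estimator takes values in $[0,1]$. Draw $\theta$ and $\chi$ independently and uniformly. Then draw the data and an independent test state $x^*\sim\bar\nu$. This experiment contains $2n+1$ labels.

Drawing a uniform label is equivalent to drawing a uniform sign $\sigma_0$ and then a uniform label from $\chi^{-1}(\sigma_0)$. Let $Z$ collect $\theta$, all paths in $\mathcal C$, and all signs, including each $\sigma_0$. Then $Z$ is independent of $\chi$, and it determines all rewards and the value $q^\pi(x^*)$.

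Given $Z$, the law of the label vector is invariant under permutations of $[M]$. Some label repeats with probability at most

$$
\rho_M=\binom{2n+1}2\frac2M.
$$

The conditional law of the labels is therefore within total variation $\rho_M$ of the uniform law on distinct tuples. Replace the labels by such a tuple, drawn independently of $Z$. The expected squared error at $x^*$ changes by at most $\rho_M$.

In the modified experiment, $\theta$ enters the data only through the products $\theta\sigma_0^{(i)}$ for $i=1,\dots,n$. These products are uniform signs independent of $\theta$, and the signs $\sigma_0^{(i)}$ appear nowhere else in the data. So $(\theta,\sigma_0^*)$ is independent of the data and of $x^*$. The conditional variance of $q^\pi(x^*)$ given the data and $x^*$ is thus

$$
\epsilon(c_0^*)^2+\Big(\sum_{t=1}^T\gamma^t\sigma_t^*\,\epsilon(c_t^*)\Big)^2.
$$

Its expectation is $\sum_{t=0}^T\gamma^{2t}\|\epsilon\|_{2,\nu P_0^t}^2$, and no estimator has smaller risk in the modified experiment. The terms with $t>T$ sum to at most $\gamma^{2T}$. Choose $T$ and $M$ so that $\gamma^{2T}+\rho_M\le\rho$. The worst-case risk is at least the average risk, which proves property 3. $\square$

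### B.2 Proof of Theorem 6

**(a)** We apply Assouad's method to $k$ copies of a standard hard chain [AMK13]. Let

$$
\tau^2=\min\Big\{\frac14,\ \frac{Ck}{64(1-\gamma)n}\Big\},\qquad\theta\in\{\pm1\}^k.
$$

The states are $0,1,\dots,k$, and there is one action. State $0$ is absorbing with reward $0$. State $j\ge1$ has reward $1$. It moves to $0$ with probability $p_j=(1-\gamma)(1+\theta_j\tau)$ and otherwise stays where it is.

Let $\nu$ be uniform on $\{1,\dots,k\}$. Set $d^D(j)=1/(Ck)$ for $j\ge1$ and $d^D(0)=1-1/C$. Since $d_\nu^\gamma(j)\le1/k$ and $C\ge2$, every ratio is bounded by $C$. Let $\mathcal Q$ and $\mathcal W$ list the true value functions and ratios over all $\theta$.

We have $q^\pi(j)=1/(1+\gamma+\gamma\theta_j\tau)$. Flipping $\theta_j$ changes this value by at least $2\gamma\tau/(1+\gamma)^2\ge4\tau/9$.

Also $(1-\gamma)/2\le p_j\le3/4$. Bounding the KL divergence by the $\chi^2$ divergence, the KL divergence between the data laws before and after the flip is at most

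$$
\frac n{Ck}\cdot\frac{4\tau^2(1-\gamma)^2}{(1-\gamma)/8}\le\frac12.
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The squared error at state $j$, averaged over the two values of $\theta_j$, is therefore at least

$$
\frac14\Big(\frac{4\tau}9\Big)^2\Big(1-\frac12\Big)=\frac2{81}\tau^2.
$$

Averaging over $j$ and the other coordinates of $\theta$ proves the claim.

**(b)** Take absorbing states $0$ and $1$ with rewards $0$ and $1$, and let $d^D$ be uniform on them. For $\theta\in\{0,1\}$, a third state $\star$ has reward $\theta$ and moves to state $\theta$. Thus $q^\pi(\star)=\theta$.

Let $\nu$ put mass $p=\min\{1,h^2/(1-\gamma)\}$ on $\star$ and the rest on state $0$. Let $\mathcal Q$ contain the two value functions. Let $\mathcal W$ contain the two true ratios on $\{0,1\}$, extended by zero at $\star$. These weights are bounded by $2$, and the correct one satisfies

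$$
\mathrm H^2(d^Dw,d_\nu^\gamma)=d_\nu^\gamma(\star)=(1-\gamma)p\le h^2.
$$

The law of the data does not depend on $\theta$. Every estimator therefore has risk at least $p/4$ for one of the two values of $\theta$. $\square$
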